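\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{asm}{Assumption}
\newtheorem{rem}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gdet}{gdet}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Var}{Var}
\newcommand{\w}{\mathbf{w}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\blam}{\bm{\lambda}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\left\|#1\right\|}

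\title{Optimal Approximation Guarantees for Structured Graph Learning\\ via Laplacian Spectral Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fitting a Gaussian graphical model whose precision matrix is the Laplacian of a $k$-component graph clusters $p$ variables and estimates their dependencies at once. The \textsf{SGL} algorithm of Kumar, Ying, Cardoso and Palomar is known to approach the KKT points of a relaxation of this problem, but the objective at such a point can be arbitrarily far from the minimum. In this paper we prove a global guarantee. A deterministic method that solves $k$ convex problems returns a graph with exactly $k$ components whose objective is within $9k\log(p/k)+25k$ of the global minimum. This holds for every sample covariance matrix with positive edge costs, provided the prescribed eigenvalue bounds are loose. Started from this graph, the \textsf{SGL} weights converge to those of a KKT point with the same guarantee for the relaxation, up to a term inversely proportional to the penalty parameter. The order of the bound is optimal: for $k\ge3$ and $p/k$ above an absolute constant, an additive error of $c\,k\log(p/k)$ is NP-hard to achieve, where $c>0$ is absolute.
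\end{abstract}

\section{Introduction}
A Gaussian graphical model describes the conditional dependencies among $p$ variables by the nonzero entries of a precision matrix $\Theta$. When $\Theta$ is a graph Laplacian, the connected components of the graph are clusters of variables, and their number is the multiplicity of the eigenvalue zero. \citet{kumar2020} used this fact to learn a $k$-component graph from a sample covariance matrix $S$ by solving
\begin{equation}\label{eq:intro}
\underset{\Theta}{\text{minimize}}\quad \tr(\Theta S)-\log\gdet(\Theta)+\alpha\norm{\Theta}_1
\end{equation}
over Laplacians of rank $p-k$ with nonzero eigenvalues in a prescribed interval. They moved the spectral constraint into a quadratic penalty and minimized the result by a block method, \textsf{SGL}. Their main theorem (Theorem~5 of the arXiv version) states that the iterates converge to the set of KKT points of the penalized problem.

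That statement does not control the quality of the clustering. Every partition of the variables into $k$ parts gives a local minimizer of \eqref{eq:intro}. We show that these persist as fixed points of \textsf{SGL} for large penalties, and that their optimality gap is unbounded. We then determine, up to a constant factor, the smallest gap that a polynomial-time method can guarantee.

\subsection{Related work}
For $k=1$ the problem is convex \citep{egilmez2017}. Its optimality conditions compare effective resistances with distances in the data \citep{pavezortega2020,pavez2022}. Convexity also holds when the components are given in advance, as in the projection problem of \citet{raj2026}.

When the components are unknown, the guarantees we are aware of for the model \eqref{eq:intro} are local. \citet{cardoso2020} added degree constraints and analyzed the convergence of an ADMM scheme. \citet{dinino2026} obtained convergence to stationary points for an extension to connection graphs. The general theory of block methods on manifolds gives stationarity of limit points \citep{peng2023} and $\widetilde O(\varepsilon^{-2})$ iteration bounds for approximate stationarity \citep{li2023}. The Kurdyka--{\L}ojasiewicz (KL) inequality gives convergence of whole sequences \citep{attouch2013,bolte2014}. None of these results compares the limit with the global optimum.

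The closest global result is that of \citet{pavez2018}, who learn a positive definite generalized Laplacian with a given number of components. They select a topology first, and bound the error in terms of the similarities that the selection discards. That model has no rank deficiency, and the bound depends on the data. Rounding methods for determinant maximization, such as that of \citet{nikolov2015}, lose an amount linear in the rank in the log-determinant, and the rank here is $p-k$. Partitions into sets of small resistance diameter were studied by \citet{alev2018} for a different objective.

\subsection{Summary of contributions}
We make three contributions.

First, we give a deterministic polynomial-time method that returns a feasible point of \eqref{eq:intro} within
\begin{equation}\label{eq:Delta}
\Delta(p,k)=9k\log(p/k)+25k
\end{equation}
of the global minimum. The bound does not depend on $S$ or $\alpha$. It is $O(\log p)$ for fixed $k$, although the objective is a sum over $p-k$ dimensions.

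Second, we strengthen the convergence theorem of \citet{kumar2020}. With this initialization and unchanged updates, the weights and eigenvalues produced by \textsf{SGL} converge, and the limiting KKT points are near-optimal globally (Theorem~\ref{thm:main}). The passage from subsequences to the whole sequence is a standard KL argument. The global bound is the new part.

Third, we prove that an error of order $k\log(p/k)$ is unavoidable unless $\mathrm{P}=\mathrm{NP}$, both for \eqref{eq:intro} and for its relaxation with a large penalty (Theorem~\ref{thm:hard}). This holds whenever $k\ge3$ and $p/k$ exceeds an absolute constant.

\subsection{Outline and Notation}
Section~\ref{sec:prob} states the problems and recalls \textsf{SGL}. Section~\ref{sec:alg} develops the algorithm and its guarantee, and Section~\ref{sec:hard} gives the matching hardness result. Section~\ref{sec:conc} discusses what remains open. Longer proofs are in the Appendix.

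Logarithms are natural. We write $\gdet(X)$ for the product of the nonzero eigenvalues of $X$, and $X^\dagger$ for its pseudoinverse. The principal submatrix of $X$ on a set $C$ is $X_C$, the indicator vector of $C$ is $\one_C$, and $J=\one\one^T/p$. For a pair $e=\{u,v\}$ we put $\bv_e=\one_{\{u\}}-\one_{\{v\}}$. Running times refer to rational input.

\section{Problem Formulation}\label{sec:prob}
Let $2\le k<p$ and $q=p-k$. A weight vector $\w\ge0$, indexed by pairs, has Laplacian $\Lo\w=\sum_e w_e\bv_e\bv_e^T$. The linear terms of \eqref{eq:intro} at $\Theta=\Lo\w$ add up to $\av^T\w$, where
\[
a_e=\bv_e^TS\bv_e+4\alpha
\]
is the \emph{cost} of the pair $e$. Put $a_{\min}=\min_ea_e$ and $\tau=\frac1p\sum_ea_e$.

\subsection{$k$-component graph}
Problem \eqref{eq:intro} reads
\begin{equation}\label{eq:P}
\begin{array}{ll}
\text{minimize} & f(\w)=\av^T\w-\log\gdet(\Lo\w),\\
\text{subject to} & \w\ge0,\ \operatorname{rank}\Lo\w=q,\ \text{nonzero eigenvalues of $\Lo\w$ in $[c_1,c_2]$},
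\end{array}
\end{equation}
and its relaxation with penalty parameter $\beta>0$ is
\begin{equation}\label{eq:Pb}
\begin{array}{ll}
\text{minimize} & F_\beta(\w,U,\blam)=\av^T\w-\sum_{i=1}^q\log\lambda_i+\frac\beta2\norm{\Lo\w-U\Diag(\blam)U^T}_F^2,\\
\text{subject to} & \w\ge0,\ U\in\mathbb R^{p\times q},\ U^TU=I,\ c_1\le\lambda_1\le\dots\le\lambda_q\le c_2.
\end{array}
\end{equation}
The optimal values are denoted by $f^\star$ and $F^\star_\beta$. Clearly $F_\beta^\star\le f^\star$. Rescaling the costs and the eigenvalue bounds shifts $f$ by a constant, so errors are measured additively. The following assumption is in force throughout.

\begin{asm}\label{asm}
$S\succeq0$, $\alpha\ge0$, $a_{\min}>0$, $0<c_1\le1/(2\tau)$, and $3p/a_{\min}\le c_2<\infty$.
\end{asm}

The condition $a_{\min}>0$ is automatic when $\alpha>0$. The conditions on $c_1,c_2$ quantify the choice of a very small $c_1$ and a very large $c_2$ made in the experiments of \citet{kumar2020}. Since $S\succeq0$, the columns $\y_u$ of $(S+2\alpha I)^{1/2}$ satisfy $a_{uv}=\norm{\y_u-\y_v}^2$.

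\begin{rem}
Some condition on $c_1,c_2$ is needed. If $c_1=c_2=c$, then $f$ is, up to a constant, $c$ times the $k$-means cost of the partition of the points $\y_u$. Minimizing that cost is NP-hard \citep{aloise2009}, and $c$ can be made large enough to defeat a bound such as \eqref{eq:Delta}.
\end{rem}

\subsection{Graphs with a fixed partition}
For a partition $\pi$ of the vertices, let $\W_\pi$ be the set of $\w\ge0$ whose connected components are the parts of $\pi$. Let $P_\pi$ be the orthogonal projector onto the vectors that sum to zero on each part. It is the Laplacian with weight $1/|C|$ on each pair inside a part $C$. Since $P_\pi\preceq I-J$, these weights have total cost $\tr((S+2\alpha I)P_\pi)\le\tau$.

Let $T_C(\w)$ be the sum, over spanning trees of $C$, of the product of the edge weights. By the matrix-tree theorem, for $\w\in\W_\pi$,
\begin{equation}\label{eq:g}
g(\w):=\av^T\w-\sum_{C\in\pi}\log T_C(\w)=f(\w)+\sum_{C\in\pi}\log|C|.
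\end{equation}
Write $f(\pi)$ and $g(\pi)$ for the minima over $\W_\pi$. We call $\w\in\W_\pi$ an \emph{accurate fit} of $\pi$ if $f(\w)\le f(\pi)+0.01$. Part (i) below is the known optimality condition \citep{pavezortega2020,pavez2022}.

\begin{lem}\label{lem:fit}
The function $f$ has a unique minimizer $\w^\pi$ on $\W_\pi$. Put $\Sigma=(\Lo\w^\pi)^\dagger$ and $R_e=\bv_e^T\Sigma\bv_e$.
\begin{itemize}
\item[(i)] $R_e\le a_e$ for all pairs inside a part, with equality if $w_e^\pi>0$. Moreover $\tr\Sigma\le\tau$ and $f(\pi)=p-|\pi|+\log\gdet\Sigma$.
\item[(ii)] An accurate fit $\w$ satisfies $\sum_ew_e(a_e-R_e)\le0.01$ and $\frac12\Lo\w^\pi\preceq\Lo\w\preceq\frac65\Lo\w^\pi$. The nonzero eigenvalues of $\Lo\w$ lie in $[1/(2\tau),3p/a_{\min}]$.
\end{itemize}
In particular $f^\star=\min_{|\pi|=k}f(\pi)$.
\end{lem}

\begin{proof}
Among nonnegative vectors supported inside the parts, the function $\av^T\w-\log\det(\Lo\w+I-P_\pi)$ is finite exactly on $\W_\pi$, where it equals $f$. It is strictly convex, lower semicontinuous and coercive, and its partial derivatives at the minimizer are $a_e-R_e$. This gives the first claim of (i). Hence $\av^T\w^\pi=\tr(\Sigma\Lo\w^\pi)=p-|\pi|$ and $\tr\Sigma=\tr(\Sigma P_\pi)\le\tau$. Also $\tr\Lo\w^\pi=2\sum_ew^\pi_e\le2p/a_{\min}$.

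For $\w\in\W_\pi$, let $\mu_i$ be the nonzero eigenvalues of $\Sigma^{1/2}(\Lo\w)\Sigma^{1/2}$. Then
\[
f(\w)-f(\pi)=\sum_ew_e(a_e-R_e)+\sum_i(\mu_i-1-\log\mu_i).
\]
All terms are nonnegative, and $\mu-1-\log\mu>0.01$ outside $[\frac12,\frac65]$. This proves (ii).
\end{proof}

Thus an accurate fit is found by minimizing a smooth convex function over an explicit compact convex set on which $\Lo\w+I-P_\pi$ is bounded away from singularity. The ellipsoid method does this in polynomial time \citep{gls1988}. In practice one would apply a solver for the connected problem to each part.

\subsection{\textsf{SGL} algorithm}
An iteration of \textsf{SGL} first sets
\begin{equation}\label{eq:sgl}
\w^{t+1}=\Big(\w^t-\frac1{2p\beta}\nabla_\w F_\beta(\w^t,U^t,\blam^t)\Big)^+,
\end{equation}
where $2p=\norm{\Lo}_2^2$. It then takes for $U^{t+1}$ the eigenvectors of the $q$ largest eigenvalues of $\Lo\w^{t+1}$, in increasing order, and minimizes over $\blam$. This last step maps each of these eigenvalues $\sigma$ to $(\sigma+\sqrt{\sigma^2+4/\beta})/2$, clipped to $[c_1,c_2]$. The choice of $U^{t+1}$ is optimal for every feasible $\blam$, so $(U^{t+1},\blam^{t+1})$ minimizes $F_\beta(\w^{t+1},\cdot,\cdot)$ jointly. The objective never increases. However, the value it reaches can be poor.

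\begin{prop}\label{prop:bad}
For all $2\le k<p$ and $\Gamma>0$ there is an instance such that, for all large $\beta$, \textsf{SGL} has a fixed point that is a local minimizer of \eqref{eq:Pb} with objective above $F_\beta^\star+\Gamma$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:bad}.
\end{proof}

\section{Structured Graph Learning Via Successive Splitting (\textsf{SGL-S})}\label{sec:alg}
We start from one component and split off one set at a time. For a partition $\pi$ with $j\le k$ parts, take a minimum-cost spanning tree of each part. Let $d_1(\pi)\ge\dots\ge d_{p-j}(\pi)$ be the edge costs of this forest. The analysis tracks the potential
\begin{equation}\label{eq:Xi}
\Xi(\pi)=g(\pi)-\sum_{i=1}^{k-j}\log d_i(\pi).
\end{equation}
At the one-part partition $\pi_1$, this is nearly a lower bound on the optimum. At a partition with $k$ parts, it is an upper bound on $f(\pi)$. We will show that a suitable split raises it only slightly.

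\subsection{Splitting a component}
Deleting the edges around a set $A$ may disconnect $A$ or the rest of its component. We repair this by adding a weighted clique on each side. For a single vertex, the construction is the classical star--mesh transformation, or Kron reduction \citep{dorfler2013}.

\begin{lem}\label{lem:split}
Let $\w\in\W_\pi$, let $A$ be a nonempty proper subset of a part $C$, and let $\pi'$ be obtained by splitting $C$ into $A$ and $C\setminus A$. Let $\mathcal D$ be the set of pairs between these two sets, $s=\min_{e\in\mathcal D}a_e$, and $\ell=\sum_{e\in\mathcal D}a_ew_e$. If the points $\y_u$, $u\in A$, lie in a ball of radius $\rho$, then
\[
g(\pi')\le g(\w)+\log\frac{\ell}{s}+\ell\Big[\Big(1+\frac{2\rho}{\sqrt s}\Big)^2-1\Big].
\]
\end{lem}

\begin{proof}
Let $\omega=\sum_{e\in\mathcal D}w_e$, so that $0<\omega\le\ell/s$. Draw a pair $(\mathsf u,\mathsf v)\in A\times(C\setminus A)$ with probability $w_{\mathsf{uv}}/\omega$. Let $\mathbf m_1,\mathbf m_2\in\mathbb R^p$ be the marginal distributions, and put $\z=\mathbf m_1-\mathbf m_2$. The matrices $Q_i=\omega(\Diag(\mathbf m_i)-\mathbf m_i\mathbf m_i^T)$ are Laplacians supported on $A$ and on $C\setminus A$, respectively. For $\bm\phi\in\mathbb R^p$ and $\eta>0$,
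\[
\sum_{e\in\mathcal D}w_e(\bv_e^T\bm\phi)^2=\omega(\z^T\bm\phi)^2+\omega\Var(\phi_{\mathsf u}-\phi_{\mathsf v})
\le\bm\phi^T\big(\omega\z\z^T+(1+\eta^{-1})Q_1+(1+\eta)Q_2\big)\bm\phi.
\]
Form $\w'$ from $\w$ by deleting $\mathcal D$ and adding the weights of $(1+\eta^{-1})Q_1+(1+\eta)Q_2$. Then $\Lo\w\preceq\Lo\w'+\omega\z\z^T$.

Restrict this inequality to $C\setminus\{v_0\}$, where $v_0\in C\setminus A$. The restriction of $\Lo\w'$ is block diagonal and singular. By the matrix-tree theorem its adjugate is $T_A(\w')T_{C\setminus A}(\w')\one_A\one_A^T$. Since $\z^T\one_A=1$, taking determinants gives
\begin{equation}\label{eq:trees}
T_C(\w)\le\omega\,T_A(\w')\,T_{C\setminus A}(\w').
\end{equation}
In particular $\w'\in\W_{\pi'}$.

Let $\y$ be the center of the ball. The weights of $Q_1$ cost $\omega\,\mathbb E\norm{\y_{\mathsf u}-\mathbb E\y_{\mathsf u}}^2\le\omega\rho^2$. Those of $Q_2$ cost at most $\omega\,\mathbb E\norm{\y_{\mathsf v}-\y}^2\le(\sqrt\ell+\sqrt\omega\rho)^2$, by Minkowski's inequality. The infimum over $\eta$ of the added cost is therefore at most
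\[
(\sqrt\ell+2\sqrt\omega\rho)^2\le\ell(1+2\rho/\sqrt s)^2.
\]
The deleted cost is $\ell$. Combining this with \eqref{eq:g} and \eqref{eq:trees} proves the lemma.
\end{proof}

\subsection{Choice of the set}\label{sec:choice}
Let $\pi$ have $j<k$ parts, let $\w$ be an accurate fit of $\pi$, and abbreviate $d_i=d_i(\pi)$. Choose
\begin{equation}\label{eq:m}
m\in\underset{k-j\le i\le p-j}{\arg\max}\ i^6d_i,
\end{equation}
and delete the $m$ costliest edges of the forest. The resulting trees that are proper subsets of parts of $\pi$ are the \emph{candidates}. For a candidate $A$, let $\len(A)$ be the sum of $\sqrt{a_e}$ over its tree edges. Let $\cut(A)$ be the sum of $a_ew_e$ over the pairs with exactly one end in $A$.

\begin{lem}\label{lem:choice}
Every pair inside a part that joins two different candidates has cost at least $d_m$. Some candidate $A$ satisfies
\begin{equation}\label{eq:score}
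\frac{\cut(A)}{20}+\frac{\len(A)}{\sqrt{d_m}}\le1,
\end{equation}
even with $0.99$ on the right-hand side.
\end{lem}

\begin{proof}
Call such a pair \emph{crossing}. The forest path between its ends contains a deleted edge. By minimality of the forest, the pair costs at least as much as that edge. This proves the first claim.

Put $l=\sqrt{d_m}$. If $j'$ parts contain a deleted edge, there are $m+j'$ candidates. By \eqref{eq:m},
\begin{equation}\label{eq:len}
\sum_A\len(A)\le\sum_{i>m}\sqrt{d_i}\le l\sum_{i>m}(m/i)^3\le ml/2.
\end{equation}

Let $\x_u$ be the columns of $\Sigma^{1/2}$ from Lemma~\ref{lem:fit}. Inside a part, $\norm{\x_u-\x_v}^2=R_{uv}\le a_{uv}$. Walking around the tree of a candidate $A$ thus gives a closed polygon of length at most $2\len(A)$ through all $\x_u$, $u\in A$. Cut it into at most $1+4\len(A)/l$ arcs of length at most $l/2$, and call their midpoints centers. Every $\x_u$, $u\in A$, is within $l/4$ of a center.

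Let $P$ be the orthogonal projector onto the span of the differences of centers that belong to the same part. By \eqref{eq:len},
\[
\operatorname{rank}P\le(m+j')+2m-j'=3m.
\]
For a crossing pair $e=\{u,v\}$ we have $\norm{(I-P)(\x_u-\x_v)}^2\le l^2/4\le a_e/4$, and so
\[
\tfrac34a_e\le(a_e-R_e)+\norm{P\Sigma^{1/2}\bv_e}^2.
\]
Multiply by $w_e$, sum, and apply Lemma~\ref{lem:fit}:
\[
\tfrac34\sum_{e\text{ crossing}}a_ew_e\le0.01+\tr\big(P\Sigma^{1/2}(\Lo\w)\Sigma^{1/2}\big)\le0.01+\tfrac65\cdot3m.
\]
Each crossing pair meets two candidates, so $\sum_A\cut(A)\le9.7m$. Together with \eqref{eq:len}, the left-hand sides of \eqref{eq:score} sum to at most $0.99m$. There are more than $m$ candidates, which completes the proof.
\end{proof}

The slack in Lemma~\ref{lem:choice} allows \eqref{eq:score} to be tested in finite precision.

\subsection{Change of the potential}
\begin{lem}\label{lem:step}
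Let $\pi'$ be obtained from $\pi$ by splitting off a candidate that satisfies \eqref{eq:score}. Then
\[
\Xi(\pi')\le\Xi(\pi)+16+6\log\frac{p-j}{k-j}.
\]
\end{lem}

\begin{proof}
We apply Lemma~\ref{lem:split}, in which $s\ge d_m$. Draw the tree of $A$ with straight edges between the points $\y_u$. The midpoint of its longest path is within $\len(A)/2$ of every vertex, so we may take $2\rho=\len(A)$. With $x=\len(A)/\sqrt{d_m}\in[0,1]$, inequality \eqref{eq:score} gives $\ell\le20(1-x)$. As $x(1-x)(2+x)\le0.64$ on $[0,1]$,
\begin{equation}\label{eq:gstep}
g(\pi')\le g(\pi)+0.01+\log20+12.8-\log s\le g(\pi)+16-\log s.
\end{equation}

Put $\nu=k-j$ and $d_i'=d_i(\pi')$. The minimum forest of $\pi'$, together with a pair of cost $s$ between the two new parts, is a spanning forest for $\pi$. Let $\bar d_1\ge\bar d_2\ge\cdots$ be its costs. A minimum spanning forest minimizes each order statistic of the costs, so $\bar d_i\ge d_i$ for all $i$. If $s\ge\bar d_\nu$, then $s\prod_{i<\nu}d_i'=\prod_{i\le\nu}\bar d_i$. Otherwise $d_i'=\bar d_i$ for $i<\nu$. In both cases
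\[
s\prod_{i<\nu}d_i'\ge\min\{1,s/d_\nu\}\prod_{i\le\nu}d_i.
\]
Finally, \eqref{eq:m} gives $s\ge d_m\ge(\nu/(p-j))^6d_\nu$. Substituting in \eqref{eq:gstep} proves the lemma.
\end{proof}

\subsection{Lower bound on the optimal value}
\begin{lem}\label{lem:lower}
For every $\beta>0$,
\[
F_\beta^\star\ge\Xi(\pi_1)-(k-1)-2\log\binom{p-1}{k-1}-k\log\frac pk-\frac{\tau^2}\beta.
\]
\end{lem}

\begin{proof}
Take $\Sigma$ from Lemma~\ref{lem:fit} for $\pi_1$, with nonzero eigenvalues $\sigma_1\ge\dots\ge\sigma_{p-1}$. The matrix $Z=\Sigma+\sigma_1J$ is positive definite, and $\norm Z_F^2\le2\tau^2$. For all $\w\ge0$ we have $\av^T\w\ge\sum_eR_ew_e=\tr(Z\Lo\w)$.

Let $M=U\Diag(\blam)U^T$. Completing the square in $\Lo\w-M$, minimizing over the factor $\Diag(\blam)$ among all positive definite matrices, and using interlacing, we get
\[
F_\beta+\frac{\tau^2}{\beta}\ge\tr(ZM)-\sum_i\log\lambda_i\ge q+\log\det(U^TZU)\ge q+\sum_{i\ge k}\log\sigma_i.
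\]
By \eqref{eq:g} and Lemma~\ref{lem:fit}, the right-hand side equals $g(\pi_1)-\log p-(k-1)-\sum_{i<k}\log\sigma_i$. It therefore suffices to show that
\begin{equation}\label{eq:prod}
\prod_{i<k}\sigma_i\le\binom{p-1}{k-1}^2\frac{(p/k)^k}{p}\prod_{i<k}d_i(\pi_1).
\end{equation}

Let $B$ have columns $\bv_e$ for the edges of the minimum spanning tree. Put $G=B^T\Sigma B$ and $H=(B^TB)^{-1}$. Since $BHB^T=I-J$, the $\sigma_i$ are the eigenvalues of $GH$. Write $e_r(X)$ for the sum of the principal minors of order $r$. For $X\succeq0$ it is at least the product of the $r$ largest eigenvalues. Horn's product inequality for singular values \citep[Theorem~3.3.4]{horn1991}, applied to $G^{1/2}H^{1/2}$, thus gives $\prod_{i<k}\sigma_i\le e_{k-1}(G)\,e_{k-1}(H)$.

The diagonal entries of $G$ are $R_e\le a_e$. Hadamard's inequality gives $e_{k-1}(G)\le\binom{p-1}{k-1}\prod_{i<k}d_i(\pi_1)$. Next, $e_{k-1}(H)=e_q(B^TB)/\det(B^TB)$. The principal minor of $B^TB$ on a subforest is the product of the sizes of its components. Hence $\det(B^TB)=p$, and each of the $\binom{p-1}{k-1}$ principal minors of order $q$ is at most $(p/k)^k$. This proves \eqref{eq:prod}.
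\end{proof}

\subsection{\textsf{SGL-S} algorithm summary}
Algorithm~\ref{alg} collects the steps. Before \textsf{SGL} starts, it computes $k$ accurate fits and uses $O(p^2)$ further arithmetic operations per split.

\begin{algorithm}[ht]
\caption{\textsf{SGL-S}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $S,\alpha,k,c_1,c_2,\beta$.
\STATE $\pi\leftarrow\pi_1$.
\FOR{$j=1,\dots,k-1$}
\STATE Compute an accurate fit of $\pi$ and a minimum spanning tree of each part.
\STATE Choose $m$ by \eqref{eq:m} and form the candidates.
\STATE Update $\pi$ by splitting off a candidate that satisfies \eqref{eq:score}.
\ENDFOR
\STATE Compute an accurate fit $\hat\w$ of $\pi$.
\STATE Run \textsf{SGL} from $\w^0=\hat\w$, with $U^0\Diag(\blam^0)(U^0)^T=\Lo\hat\w$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Under Assumption~\ref{asm}, Algorithm~\ref{alg} has the following properties.
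\begin{itemize}
\item[(i)] The vector $\hat\w$ is computed in polynomial time. It has exactly $k$ components, is feasible for \eqref{eq:P}, and satisfies
\[
f(\hat\w)\le f^\star+9k\log(p/k)+25k.
\]
\item[(ii)] For every $\beta>0$, the sequences $\w^t$ and $\blam^t$ converge. Every limit point of $(\w^t,U^t,\blam^t)$ is a KKT point of \eqref{eq:Pb}. Every iterate and every limit point satisfies
\[
F_\beta\le F^\star_\beta+9k\log(p/k)+25k+\tau^2/\beta.
\]
\end{itemize}
\end{thm}

\begin{proof}
Feasibility and the running time follow from Lemmas~\ref{lem:fit} and~\ref{lem:choice}. Sum Lemma~\ref{lem:step} over $j$, using $\prod_{j<k}\frac{p-j}{k-j}=\binom{p-1}{k-1}$. The final partition satisfies $f(\pi)\le g(\pi)=\Xi(\pi)$, so
\[
f(\hat\w)\le\Xi(\pi_1)+16(k-1)+6\log\binom{p-1}{k-1}+0.01.
\]
By Lemma~\ref{lem:lower} and $\log\binom{p-1}{k-1}\le k\log(p/k)+k$,
\[
f(\hat\w)\le F_\beta^\star+17k+8\log\binom{p-1}{k-1}+k\log\frac pk+\frac{\tau^2}\beta\le F_\beta^\star+\Delta(p,k)+\frac{\tau^2}\beta.
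\]
Since $F_\beta^\star\le f^\star$ and $\hat\w$ does not depend on $\beta$, letting $\beta\to\infty$ gives (i). The initial value of $F_\beta$ is $f(\hat\w)$, and \textsf{SGL} does not increase it. This gives the bound in (ii). Convergence is proved in Appendix~\ref{app:conv}.
\end{proof}

\section{Hardness of Structured Graph Learning Via Laplacian Spectral Constraints}\label{sec:hard}
We now show that the order of $\Delta(p,k)$ cannot be reduced. The reduction uses $k$ large blocks of variables. Merging two blocks costs about $\log(p/k)$, so a good partition must keep them apart. The remaining variables must then be assigned to blocks, and this choice encodes a hard labeling problem.

\subsection{Tightness of the relaxation}
The first lemma transfers hardness from \eqref{eq:P} to \eqref{eq:Pb}. Its proof also shows how to read a $k$-component graph from any \textsf{SGL} iterate.

\begin{lem}\label{lem:tight}
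$f^\star-p^6\tau^2/(2\beta)\le F_\beta^\star\le f^\star$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:tight}.
\end{proof}

\subsection{Weakly correlated variables}
Let $E$ be symmetric and entrywise nonnegative, with zero diagonal and row sums at most $\zeta\le1/2$. Let $V_1,\dots,V_k$ be disjoint sets of vertices, called \emph{blocks}, and let $h\ge0$. Consider
\begin{equation}\label{eq:S}
S=I+E+h\sum_{j=1}^k\one_{V_j}\one_{V_j}^T,\qquad\alpha=0.
\end{equation}
For a nonempty set $C$, let $f(C)$ be the minimum of $\tr(S_C\Theta)-\log\gdet\Theta$ over Laplacians of connected graphs on $C$. Then $f(\pi)=\sum_{C\in\pi}f(C)$. The \emph{owner} $j(C)$ is an index that maximizes $|C\cap V_j|$, with ties broken arbitrarily.

\begin{lem}\label{lem:weak}
For every nonempty $C$,
\begin{equation}\label{eq:wlow}
f(C)\ge|C|-2-(\tfrac12+\zeta)\norm{E_C}_F^2+\sum_{j\ne j(C)}\log\big(1+\tfrac23h|C\cap V_j|\big).
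\end{equation}
If $C$ meets no block other than $V_j$, then
\begin{equation}\label{eq:wup}
f(C)\le|C|-\tfrac34-(\tfrac12-\zeta)\norm{E_C}_F^2+\tfrac32h|C\setminus V_j|.
\end{equation}
\end{lem}
\begin{proof}
See Appendix~\ref{app:weak}.
\end{proof}

\begin{rem}
Lemma~\ref{lem:weak} also shows why Algorithm~\ref{alg} does not simply cut the costliest tree edge. Take $k=2$ and $h=0$. Let $E$ be supported on a ladder graph, with entries $2\epsilon$ on the two rails and $\epsilon$ on the $p/2$ rungs, where $\epsilon=1/400$. Cutting the costliest edge separates the rails. By \eqref{eq:wlow} and \eqref{eq:wup}, this is worse than isolating a corner vertex by at least $\epsilon^2p/4-3$, which is linear in $p$.
\end{rem}

\subsection{A labeling problem}
A \emph{$(k,n)$-labeling instance} is a graph of maximum degree at most $6$ on a set $V_0$ of \emph{items}. Each item has a list of two labels from $\{1,\dots,k\}$, and each label occurs in at most $n$ lists. In particular $|V_0|\le kn/2$. A labeling gives each item a label from its list. Let $\val$ be the largest possible number of edges whose ends have the same label.

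We use the following gap version of \textsc{Max-Cut} \citep{berman1999}. There is $\gamma_0\in(0,1)$ for which it is NP-hard, given a graph of maximum degree $3$ on $N$ vertices and a number $\theta_0$, to distinguish a maximum cut of at least $\theta_0$ (a \emph{yes} instance) from one of at most $\theta_0-\gamma_0N$ (a \emph{no} instance). Put $\gamma=\gamma_0/80$. The idea of simulating \textsc{Max-Cut} with three labels goes back to the work of \citet{dahlhaus1994} on multiterminal cuts.

\begin{lem}\label{lem:label}
Let $k\ge3$ and $n\ge4$, with $n\ge7N$ or $k\ge5N$. In time polynomial in $k,n,N$ one can build a $(k,n)$-labeling instance and a number $\theta$ such that $\val\ge\theta$ for yes instances and $\val\le\theta-\gamma kn$ for no instances.
\end{lem}

\begin{proof}
Make each vertex $v$ an item with list $\{1_v,2_v\}$. For each of the two orientations $(u,v)$ of each edge, add a path from $u$ to $v$ through two new items, with lists $\{2_u,3_{uv}\}$ and $\{3_{uv},1_v\}$ in this order. The middle edge of the path can always be made monochromatic, and doing so excludes the other two. The outer edges can both be monochromatic exactly when $u$ has label $2_u$ and $v$ has label $1_v$. The two paths of an edge therefore contribute at best $3$ if its ends choose different digits, and $2$ otherwise. So $\val$ equals twice the number of edges plus the maximum cut.

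This gadget graph has maximum degree at most $6$, at most $7N$ items, and at most $5N$ labels, each in at most four lists. Erasing the subscripts gives a version with three labels and the same value.

If $k\ge5N$, take $\lfloor k/(5N)\rfloor$ disjoint label sets, and use each for $\lfloor n/4\rfloor$ disjoint copies of the first version. If $n\ge7N$, take $\lfloor k/3\rfloor$ disjoint triples of labels, and use each for $\lfloor n/(7N)\rfloor$ disjoint copies of the second. In both cases there are at least $kn/(80N)$ copies, and their values add.
\end{proof}

\subsection{Hardness result}
\begin{thm}\label{thm:hard}
There are absolute constants $c>0$ and $\varrho_0$ with the following property. Let $k(p)$ be computable in time polynomial in $p$, with $3\le k(p)\le p/\varrho_0$ for all large $p$. On instances with $k=k(p)$ that satisfy Assumption~\ref{asm}, it is NP-hard to find a feasible point of \eqref{eq:P} with objective at most
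\[
f^\star+c\,k\log(p/k).
\]
This remains true for $\alpha=0$, $S\succ0$ and $1\le a_e\le4$. The same statement holds for \eqref{eq:Pb} and $F^\star_\beta$ when $\beta\ge4p^8$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

\section{Discussion and Conclusion}\label{sec:conc}
\subsection{Discussion}
Theorem~\ref{thm:hard} does not cover $k=2$, or $k$ close to $p$. Theorem~\ref{thm:main} holds in these cases, but we do not claim that it is sharp there. The constants in the two theorems are far apart and have not been optimized.

The guarantees concern the objective value. They do not assert recovery of a planted partition, and they allow isolated vertices. Excluding those by degree constraints, as in \citet{cardoso2020}, would require a different splitting step. The adjacency constraints used for bipartite graphs by \citet{kumar2020} are also outside the present analysis.

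\subsection{Conclusion}
A short sequence of convex fits and splits turns the stationarity guarantee of \textsf{SGL} into a global one. For $3\le k\le p/\varrho_0$, the best additive error achievable in polynomial time for $k$-component graph learning is $\Theta(k\log(p/k))$, unless $\mathrm{P}=\mathrm{NP}$.

\section{Appendix}
Throughout, $\mathcal M$ is the compact set of matrices $U\Diag(\blam)U^T$ with $(U,\blam)$ feasible for \eqref{eq:Pb}.

\subsection{Proof for Proposition~\ref{prop:bad}}\label{app:bad}
Take $\alpha=0$, and let $S$ equal $I/2$ except for $S_{12}=S_{21}=(1-\eta)/2$, where $0<\eta<1$. Then $a_{12}=\eta$ and all other costs are $1$. Choose $c_1,c_2$ according to Assumption~\ref{asm}. If a partition $\pi$ with $k$ parts separates vertices $1$ and $2$, then $f(\pi)$ does not depend on $\eta$. A forest that contains the edge $\{1,2\}$ with weight $1/\eta$ shows that $f^\star\to-\infty$ as $\eta\to0$. Fix $\eta$ so that $f(\pi)>f^\star+\Gamma$.

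Let $\mathcal B$ be a compact neighborhood of $\w^\pi$ in the nonnegative orthant on which all edges of $\w^\pi$ stay positive. Let $(\w_\beta,U_\beta,\blam_\beta)$ minimize $F_\beta$ subject to $\w\in\mathcal B$, with $(U_\beta,\blam_\beta)$ given by the \textsf{SGL} update. The minimum is at most $f(\pi)$. Hence the distance from $\Lo\w_\beta$ to $\mathcal M$ tends to zero as $\beta\to\infty$.

A limit point $\bar\w$ of $\w_\beta$ therefore has $k$ components. It contains the edges of $\w^\pi$, so $\bar\w\in\W_\pi$. Dropping the penalty gives $f(\bar\w)\le f(\pi)$, and so $\bar\w=\w^\pi$. It follows that $\w_\beta\to\w^\pi$ and that the minimum tends to $f(\pi)$. For large $\beta$ the constraint $\w\in\mathcal B$ is inactive. The triple is then a local minimizer of \eqref{eq:Pb}, hence a fixed point of \eqref{eq:sgl}. Its value exceeds $f^\star+\Gamma\ge F_\beta^\star+\Gamma$. \qed

\subsection{Proof of convergence in Theorem~\ref{thm:main}}\label{app:conv}
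We follow the scheme of \citet{attouch2013} and \citet{bolte2014}. Define
\[
\F(\w,M)=\av^T\w-\log\gdet M+\tfrac\beta2\norm{\Lo\w-M}_F^2
\]
for $\w\ge0$ and $M\in\mathcal M$, and $\F=+\infty$ elsewhere. This function is continuous on its closed domain, and its sublevel sets are compact because $a_{\min}>0$. It is definable in the real exponential field, so it has the KL property \citep{bolte2007}.

Put $M^t=U^t\Diag(\blam^t)(U^t)^T$, $z^t=(\w^{t+1},M^t)$ and $\delta_t=\norm{\w^{t+1}-\w^t}$. For $t\ge1$, the matrix $M^t$ minimizes $\F(\w^t,\cdot)$. The step \eqref{eq:sgl} minimizes a $2p\beta$-strongly convex majorizer of $\F(\cdot,M^t)$. Thus
\begin{equation}\label{eq:dec}
\F(z^t)\le\F(\w^t,M^t)-p\beta\delta_t^2\le\F(z^{t-1})-p\beta\delta_t^2.
\end{equation}
The optimality conditions of the two steps show that
\[
\big(\beta(\Lo^*\Lo-2pI)(\w^{t+1}-\w^t),\ \beta\Lo(\w^t-\w^{t+1})\big)\in\partial\F(z^t),
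\]
where $\partial$ is the limiting subdifferential. Hence $\operatorname{dist}(0,\partial\F(z^t))\le L\delta_t$ for a constant $L$.

The values $\F(z^t)$ decrease to a limit $\F_\infty$, which is the value of $\F$ on the compact set of limit points of $z^t$. If the limit is attained, then $\w^t$ is eventually constant by \eqref{eq:dec}. Otherwise, the uniform KL inequality \citep[Lemma~6]{bolte2014} gives a nonnegative, increasing, concave function $\varphi$ with $\varphi'(\F(z^t)-\F_\infty)\,L\delta_t\ge1$ for all large $t$. Put $\varphi_t=\varphi(\F(z^t)-\F_\infty)$. Concavity and \eqref{eq:dec} give $\varphi_t-\varphi_{t+1}\ge p\beta\delta_{t+1}^2/(L\delta_t)$, and therefore
\[
2\delta_{t+1}\le\delta_t+\frac{L}{p\beta}(\varphi_t-\varphi_{t+1}).
\]
Summing shows that $\sum_t\delta_t<\infty$, so $\w^t$ converges. So does $\blam^t$, which is a continuous function of $\w^t$.

Let $(\bar\w,\bar U,\bar\blam)$ be a limit point. By continuity, $\bar\w$ is fixed by \eqref{eq:sgl}, and $(\bar U,\bar\blam)$ minimizes $F_\beta(\bar\w,\cdot,\cdot)$. The constraints on $\w$ and $\blam$ are linear, and the independent equations in $U^TU=I$ have linearly independent gradients. The KKT conditions follow. \qed

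\subsection{Proof for Lemma~\ref{lem:tight}}\label{app:tight}
Let $(\w,U,\blam)$ be feasible for \eqref{eq:Pb}, and put $\xi=\norm{\Lo\w-U\Diag(\blam)U^T}_F$. Let $\sigma_1\le\dots\le\sigma_p$ now denote the eigenvalues of $\Lo\w$. Weyl's inequality gives $\sigma_k\le\xi$ and $\lambda_i\le\sigma_{k+i}+\xi$.

Take a maximum-weight spanning tree for $\w$ in the complete graph, and delete its $k-1$ lightest edges. Let $\pi$ be the resulting partition, and let $\omega$ be the largest deleted weight. Every pair between two parts has weight at most $\omega$, so the Laplacian $L_\times$ of these pairs satisfies $L_\times\preceq p\omega I$.

Restoring the edge of weight $\omega$ gives a forest with $k-1$ components and all weights at least $\omega$. The nonzero Laplacian eigenvalues of an unweighted graph on $p$ vertices are at least $4/p^2$ \citep{fiedler1973}. Hence $4\omega/p^2\le\sigma_k\le\xi$.

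Define $\w'$ by $\Lo\w'=\Lo\w-L_\times+p^3\xi P_\pi$. It is nonnegative and supported inside the parts. For each $i\le q$, the $(k+i)$-th smallest eigenvalue of $\Lo\w'$ is at least $\sigma_{k+i}-p\omega+p^3\xi\ge\lambda_i$. Thus $\w'\in\W_\pi$, and
\[
f^\star\le f(\w')\le\av^T\w+p^3\xi\tau-\sum_i\log\lambda_i=F_\beta+p^3\xi\tau-\frac\beta2\xi^2\le F_\beta+\frac{p^6\tau^2}{2\beta}.
\]
\qed

\subsection{Proof for Lemma~\ref{lem:weak}}\label{app:weak}
We work in $\mathbb R^C$. Let $\Pi$ be the projector onto $\one^\perp$, and let a tilde denote compression to $\one^\perp$. The row sum bound gives
\[
\|\tilde E\|_2\le\zeta,\qquad-\zeta\le\tr\tilde E\le0,\qquad\norm{E_C}_F^2-2\zeta^2\le\|\tilde E\|_F^2\le\norm{E_C}_F^2.
\]
Since $|\log(1+x)-x+x^2/2|\le|x|^3$ for $|x|\le1/2$,
\begin{equation}\label{eq:taylor}
\log\det(I\pm\tilde E)\ge\pm\tr\tilde E-(\tfrac12+\zeta)\|\tilde E\|_F^2.
\end{equation}

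For the lower bound, minimize over all positive definite matrices on $\one^\perp$ in place of Laplacians. This gives $f(C)\ge|C|-1+\log\det\tilde S$. Let $Y=\sum_j\one_{C\cap V_j}\one_{C\cap V_j}^T$. As $0\prec I+\tilde E\preceq\frac32I$,
\[
\det\tilde S\ge\det(I+\tilde E)\det(I+\tfrac23h\tilde Y).
\]
The nonzero eigenvalues of $Y$ are the nonzero numbers $|C\cap V_j|$. By interlacing, the last determinant is at least $\prod_{j\ne j(C)}(1+\frac23h|C\cap V_j|)$. Together with \eqref{eq:taylor}, this proves \eqref{eq:wlow}.

For the upper bound, take $\Theta=\Pi(I-E_C)\Pi$. If $r_u\le1/2$ are the row sums of $E_C$, then for $u\ne v$,
\[
\Theta_{uv}=-E_{uv}-\frac{1-r_u-r_v}{|C|}-\frac{\sum_ir_i}{|C|^2}\le0.
\]
Also $\Theta\one=0$, and $\Theta$ is positive definite on $\one^\perp$. So $\Theta$ is the Laplacian of a connected graph. Moreover,
\[
\tr(S_C\Theta)=|C|-1-\|\tilde E\|_F^2+h\,\one_{C\setminus V_j}^T\Theta\one_{C\setminus V_j}\le|C|-1-\|\tilde E\|_F^2+\tfrac32h|C\setminus V_j|.
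\]
Subtracting \eqref{eq:taylor} for $I-\tilde E$, and using $(\frac12-\zeta)\,2\zeta^2\le\frac14$, proves \eqref{eq:wup}. \qed

\subsection{Proof for Theorem~\ref{thm:hard}}\label{app:hard}
\textbf{Parameters.} Given a \textsc{Max-Cut} instance on $N$ vertices, with $N$ large, put
\[
p=245N^3,\quad k=k(p),\quad\varrho=p/k,\quad n=\lfloor\varrho^{1/2}\rfloor,\quad D=\lfloor\varrho^{1/8}\rfloor^2,\quad\delta=\gamma/36.
\]
If $k<5N$, then $n\ge7N$, so Lemma~\ref{lem:label} applies. Choose a rational $\epsilon>0$ such that $\kappa=\epsilon^2n$ lies between $\frac1{200}\log D$ and $\frac1{100}\log D$. Put $\zeta=12\epsilon\sqrt D=12\sqrt{\kappa D/n}$, which tends to zero as $\varrho\to\infty$. We fix $\varrho_0$ so that for $\varrho\ge\varrho_0$,
\begin{equation}\label{eq:par}
\begin{gathered}
n\ge4,\qquad n(D+1)\le\varrho,\qquad42\zeta\le\gamma/4,\\
48\kappa\le\log(1+\tfrac23\delta D),\qquad\kappa\ge\max\{12/\gamma,\ \tfrac1{1000}\log\varrho\}.
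\end{gathered}
\end{equation}

\textbf{The instance.} The vertices are the items $V_0$ of the labeling instance, together with blocks $V_1,\dots,V_k$. For each item $v$ and each label $j$ in its list, the block $V_j$ contains $D$ vertices reserved for $v$, called its \emph{leaves}. Pad the blocks so that each has at least $nD$ vertices and the total is $p$. This is possible by \eqref{eq:par}.

Set $E_{uv}=\epsilon$ on the edges of the labeling instance. Set $E_{uv}=3\epsilon/\sqrt D$ between an item and each of its leaves, and call these pairs \emph{links}. All other entries are zero. The row sums are at most $6\epsilon+6\epsilon\sqrt D\le\zeta$, and
\[
\norm E_F^2\le2\epsilon^2(3+18)|V_0|\le21\kappa k.
\]
Define $S$ by \eqref{eq:S} with $h=1/n$. It is rational and positive definite, and $1\le a_e\le4$. Hence $\tau\le2p$, and Assumption~\ref{asm} holds with $c_1=1/(4p)$ and $c_2=3p$.

For a partition $\pi$, let
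\[
W(\pi)=\#\{\text{edges inside parts}\}+\frac9D\,\#\{\text{links inside parts}\}.
\]
Then $\frac12\sum_{C\in\pi}\norm{E_C}_F^2=\epsilon^2W(\pi)$.

\textbf{Yes instances.} Take an optimal labeling, and put each item with label $j$ in the same part as $V_j$. Then $W\ge\theta+9|V_0|$, and each part contains at most $n$ items. Summing \eqref{eq:wup} gives
\begin{equation}\label{eq:yes}
f^\star\le q+2k-\epsilon^2(\theta+9|V_0|)+21\zeta\kappa k.
\end{equation}

\textbf{No instances.} Let $\pi$ be any partition with $k$ parts. A vertex of $V_j$ is a \emph{stray} if its part is not owned by $j$. Let $b$ be the number of labels $j$ whose block has at least $\delta nD$ strays. Summing \eqref{eq:wlow}, and using the subadditivity of $\log(1+x)$, gives
\begin{equation}\label{eq:no1}
f(\pi)\ge q-k-\epsilon^2W(\pi)-21\zeta\kappa k+b\log(1+\tfrac23\delta D).
\end{equation}

Each of the other $k-b$ labels owns at least one part. There are $k$ parts, so at most $b$ of these labels own more than one. Call a label $j$ \emph{good} if its block has fewer than $\delta nD$ strays and it owns exactly one part, denoted by $C_j$. At most $2b$ labels are not good. We bound $W(\pi)$ by the following four contributions.
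\begin{itemize}
\item At most $2bn$ items have a label in their list that is not good. The edges and links at each such item contribute at most $6+18$, for a total of $48bn$.
\item Links to strays in blocks of good labels contribute at most $9\delta kn$.
\item Call an item with two good labels \emph{settled} if it lies in $C_j$ for a label $j$ in its list, and give it that label. Its links to non-strays contribute at most $9$. An edge between settled items that lies inside a part is monochromatic, so all such edges contribute at most $\val$.
\item An item with two good labels that is not settled has no link to a non-stray inside its part. Its edges contribute at most $6\le9$.
\end{itemize}
Consequently
\[
W(\pi)\le\val+9|V_0|+48bn+9\delta kn.
\]
Substitute this in \eqref{eq:no1}. By \eqref{eq:par}, the terms containing $b$ have a nonnegative sum. Since $\val\le\theta-\gamma kn$ and $\pi$ was arbitrary,
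\begin{equation}\label{eq:no2}
f^\star\ge q-k-\epsilon^2(\theta+9|V_0|)+(\gamma-9\delta-21\zeta)\kappa k.
\end{equation}

\textbf{The gap.} By \eqref{eq:par}, the bound \eqref{eq:no2} exceeds the bound \eqref{eq:yes} by
\[
k\big[(\gamma-9\delta-42\zeta)\kappa-3\big]\ge\frac{\gamma\kappa k}4\ge\frac{\gamma}{4000}\,k\log\frac pk.
\]
Take $c=\gamma/8000$, and enlarge $\varrho_0$ so that $c\log\varrho_0\ge1$. Given a feasible point within $c\,k\log(p/k)$ of the optimum, evaluating its objective to accuracy $1/2$ then separates yes instances from no instances. For $\beta\ge4p^8$, Lemma~\ref{lem:tight} gives $|F_\beta^\star-f^\star|\le1/2$, so the same test applies to \eqref{eq:Pb}. \qed

\end{document}
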